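# Dimension-free polynomial approximation for uniformly convex and bounded-barrier potentials: Diffusion maps from polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Let $\mu=e^{-U}dx$ be a probability measure on $\mathbb R^n$ with $\nabla^2U\ge m>0$. We prove that every function $f$ lies within squared $L^2(\mu)$ distance $(mk)^{-1}\int|\nabla f|^2d\mu$ of a polynomial of degree less than $k$. The constant is sharp for every $k$ and $n$. Now add to the potential a function of oscillation at most $B$, keeping $\nabla^2U\ge-L$, so that several wells may form. The inequality persists, up to a factor 25, above a threshold degree that is linear in $B$ and independent of $n$. For these potentials we deduce that the low eigenvalues and eigenfunctions of the Fokker–Planck operator can be computed from equilibrium samples, or from one stationary trajectory, at a cost polynomial in $n$. The exponent depends on the accuracy, the spectral range, $B$, and $L/m$. The eigenvalues are obtained with small relative error.**

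The slow variables of the Langevin equation $\dot x=-\nabla U(x)+\sqrt2\,\dot w$ are the first eigenfunctions of the operator $H=-\Delta+\nabla U\cdot\nabla$. When Coifman *et al.* (1) introduced diffusion maps, they asked whether these eigenfunctions can be recovered from sampled trajectories in dimensions too high for a numerical solution of the equation. Their kernel achieves this in a fixed dimension, in the limit of infinite data (1, 2). The known rates for such kernels, however, call for a number of samples exponential in the dimension of the support (3). For a system at positive temperature, that is the full dimension $n$.

In this paper, we show that polynomially many samples suffice for the nonparametric class of potentials described above. We assume no upper bound on any derivative of $U$, no product structure, and no underlying low-dimensional manifold. The results also cover some systems with a double well in every coordinate. The reason is an uncertainty principle in which the dimension plays no role: a function orthogonal to the polynomials of low degree must have high frequency. Theorem 1 gives its sharp form, Theorem 2 treats potentials with several wells, and Theorem 3 applies it to data.

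## Polynomial Approximation Without Dimension

For the Gaussian measure, Theorem 1 is immediate from the Hermite expansion. For a general uniformly convex potential, the case $k=1$ is the inequality of Brascamp and Lieb (7). The case $k=2$ follows from the inequality with which Cordero-Erausquelin, Fradelizi, and Maurey (8) proved the (B) conjecture. To our knowledge, no dimension-free bound tending to zero with $k$ was known for this class. Bizeul and Klartag (9) studied such approximation rates, obtained them for product measures, and developed a theory of Lipschitz regression that takes the Gaussian rate as a hypothesis. Milman (10) compared the eigenvalues of $H$ with the Gaussian ones by means of a transport map. That map depends on $U$, whereas learning from data requires an approximating space chosen without knowledge of $U$. Polynomial methods have also been used to cluster mixtures whose components have separated means (11).

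Our starting point is due to Klartag and Putterman (12). They found the identities of Lemma 1 and showed that, for log-concave measures, a Rayleigh quotient decreases under Gaussian smoothing. We weight this quotient by the curvature and bound it below, at infinite smoothing, by the number of vanishing moments. Comparing a monotone frequency with an order of vanishing is a classical device in unique continuation (13).

**Notation.** Potentials take values in $(-\infty,\infty]$ and are normalized so that $\mu=e^{-U}dx$ is a probability measure. The inequality $\nabla^2U\ge-L$ means that $U+L|x|^2/2$ is convex. Every potential below is assumed to satisfy it for some finite $L$.

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\operatorname{dist}$ for the inner product, norm, and distance of $L^2(\mu)$, and

$$\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu,\qquad \mathcal E(f)=\mathcal E(f,f).$$

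The space $H^1(\mu)$ is the completion of $C_c^\infty(\mathbb R^n)$ for $\|f\|^2+\mathcal E(f)$, and $H$ is the self-adjoint operator of this form. The measures in our theorems have all moments, so $H^1(\mu)$ contains the polynomials and the Lipschitz functions. We denote by $\mathcal P_k$ the polynomials of degree **less than** $k$, where $k\ge1$. Thus $\dim\mathcal P_k\le(n+1)^{k-1}$. The letters $C,c$ denote positive universal constants.

**Gaussian Smoothing of the Data.** Let $X$ have law $\mu$, and let $Y_s$ be a standard Brownian motion started at $X$. Denote the law of $Y_s$ by $\mu_s=e^{-U_s}dy$. A subscript $s$ on a norm, an inner product, $\mathcal E$, or $H$ refers to $\mu_s$. Put

$$f_s(y)=\mathbb E[f(X)\mid Y_s=y],\qquad T_sh(x)=\mathbb E[h(Y_s)\mid X=x].$$

These maps are adjoint contractions between $L^2(\mu)$ and $L^2(\mu_s)$. The operator $T_s$ is convolution with a Gaussian, so it preserves $\mathcal P_k$.

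**Lemma 1.** *For bounded $f,g$ and $s>0$,*

$$\frac d{ds}\langle f_s,g_s\rangle_s=-\mathcal E_s(f_s,g_s)=-\langle H_sf_s,g_s\rangle_s,\qquad\textbf{[1]}$$

$$\frac d{ds}\mathcal E_s(f_s)=-\|H_sf_s\|_s^2-\int\nabla^2U_s(\nabla f_s,\nabla f_s)\,d\mu_s.\qquad\textbf{[2]}$$

*Proof.* Every spatial derivative of $f_s$ or $U_s$ is a polynomial in $1/s$ and in conditional expectations of the monomials $(Y_s-X)^\beta$ and $f(X)(Y_s-X)^\beta$. It therefore lies in every $L^p(\mu_s)$ with $p<\infty$, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

Let $\Box=\partial_s-\frac12\Delta+\nabla U_s\cdot\nabla$. Both $e^{-U_s}$ and $f_se^{-U_s}$ solve $\partial_su=\frac12\Delta u$. Hence $\Box f_s=0$ and $\frac d{ds}\int\Phi\,d\mu_s=\int\Box\Phi\,d\mu_s$. The product rule gives

$$\Box(f_sg_s)=-\nabla f_s\cdot\nabla g_s,\qquad
\Box|\nabla f_s|^2=-|\nabla^2f_s|^2-2\nabla^2U_s(\nabla f_s,\nabla f_s).$$

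The first identity proves Eq. **1**. The second proves Eq. **2**, by Bochner's formula

$$\|H_sf_s\|_s^2=\int\big(|\nabla^2f_s|^2+\nabla^2U_s(\nabla f_s,\nabla f_s)\big)d\mu_s.\qquad\square$$

**Lemma 2.** *Let $\nabla^2U\ge-L$, with $L$ of either sign, and let $s>0$ satisfy $Ls<1$. Then $\nabla^2U_s\ge-L/(1-Ls)$. For $f\in C_c^\infty$,*

$$|\nabla f_s|^2\le\frac{(|\nabla f|^2)_s}{(1-Ls)^2},\qquad
\|f\|^2-\|f_s\|_s^2\le\frac{s\,\mathcal E(f)}{1-Ls}.\qquad\textbf{[3]}$$

*Proof.* The conditional law $\pi_y$ of $X$ given $Y_s=y$ has potential $U(x)+|x-y|^2/2s$, up to a constant. By ref. 7, it satisfies $\operatorname{Var}_{\pi_y}h\le\frac{s}{1-Ls}\int|\nabla h|^2d\pi_y$. Apply this to $f$ and to linear functions. The claims follow from Cauchy–Schwarz and the identities

$$\nabla^2U_s=\frac Is-\frac{\operatorname{Cov}_{\pi_y}X}{s^2},\qquad
\nabla f_s=\frac{\operatorname{Cov}_{\pi_y}(f,X)}s,\qquad
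\|f\|^2-\|f_s\|_s^2=\int\operatorname{Var}_{\pi_y}f\,d\mu_s(y).\qquad\square$$

**A Frequency Function.** Fix a bounded function $g$ that is nonzero in $L^2(\mu)$, and set $a(s)=\|g_s\|_s^2$. Gaussian convolution is injective, so $0<a(s)\le\|g\|^2=a(0)$.

**Lemma 3.** *Let $w$ be a positive $C^1$ function on $[0,S)$ with $w(0)=1$. Suppose that $\nabla^2U_s\ge w'(s)/w(s)$ for $0<s<S$. Then the frequency*

$$R(s)=-w(s)\,a'(s)/a(s)$$

*is nonincreasing on $(0,S)$. Moreover, for $f\in C_c^\infty$ and $s<S$,*

$$|\langle f,g\rangle-\langle f_s,g_s\rangle_s|^2\le\mathcal E(f)\int_0^s\frac{a(r)}{w(r)}\,dr.\qquad\textbf{[4]}$$

*Proof.* By Eq. **2**, every bounded $f$ satisfies

$$\frac d{ds}\big(w\,\mathcal E_s(f_s)\big)\le-w\,\|H_sf_s\|_s^2.\qquad\textbf{[5]}$$

By Eq. **1**, $-a'=\mathcal E_s(g_s)=\langle H_sg_s,g_s\rangle_s$. Therefore

$$R'\le-\frac w{a^2}\Big(\|H_sg_s\|_s^2\|g_s\|_s^2-\langle H_sg_s,g_s\rangle_s^2\Big)\le0.$$

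For $f\in C_c^\infty$, Eq. **3** gives $\limsup_{r\to0}\mathcal E_r(f_r)\le\mathcal E(f)$. Integrating Eq. **5**, we get $\int_0^sw\|H_rf_r\|_r^2\,dr\le\mathcal E(f)$.

The difference $\langle f,g\rangle-\langle f_r,g_r\rangle_r$ is the mean conditional covariance of $f$ and $g$, which tends to zero with $r$ by Eq. **3**. Thus Eq. **1** yields

$$\langle f,g\rangle-\langle f_s,g_s\rangle_s=\int_0^s\langle H_rf_r,g_r\rangle_r\,dr,$$

and Cauchy–Schwarz proves Eq. **4**. $\square$

Polynomials enter through the behavior of $a$ at infinity.

**Lemma 4.** *If $g$ is bounded, compactly supported, and orthogonal to $\mathcal P_k$, then $a(s)=O(s^{-k})$ as $s\to\infty$.*

*Proof.* Put $t=s^{-1/2}$ and

$$A_g(z)=\int g(x)\,e^{t\,x\cdot z-t^2|x|^2/2}\,d\mu(x).$$

The substitution $y=\sqrt s\,z$ gives $a(s)=\int A_g^2/A_1\,d\gamma$, where $\gamma$ is the standard Gaussian measure. The $j$th derivative in $t$ of the exponential, at $t=0$, is a polynomial of degree $j$ in $x$. The first $k$ Taylor coefficients of $A_g$ therefore vanish.

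Choose a centered ball of radius $\rho$ that contains the support of $g$. For $t\le1$,

$$|A_g(z)|\le K\,t^k(1+|z|)^ke^{\rho|z|},\qquad A_1(z)\ge K^{-1}e^{-\rho|z|},$$

with $K$ independent of $t$ and $z$. Integration finishes the proof. $\square$

The constant in this lemma depends on $n$, $\mu$, and $g$. Because the frequency is monotone, we shall need only the exponent. This is how the dimension disappears.

**Confining Potentials.** Call $\mu$ *$m$-confining*, for $m>0$, if there is a positive convex $C^1$ function $w$ on $[0,\infty)$ such that

$$w(0)=1,\qquad m\le w'(\infty)<\infty,\qquad\nabla^2U_s\ge w'(s)/w(s)\quad(s>0).\qquad\textbf{[6]}$$

Conditions of this type underlie the transport map of Kim and Milman (14) and the multiscale Bakry–Émery criterion (15). Under Eq. **6**, $\mu_s$ is uniformly log-concave for large $s$, so $\mu$ has all moments. There are two main examples.

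(*i*) If $\nabla^2U\ge m$, then $\mu$ is $m$-confining with $w=1+ms$, by Lemma 2.

(*ii*) Suppose that $\nabla^2U\ge-L$ with $L\ge0$, and that $\operatorname{Cov}(X\mid Y_s=y)\le\chi I$ for all $s$ and $y$. Then $\mu$ is $m$-confining with $m=\chi^{-1}e^{-1-L\chi}$. Indeed, $\nabla^2U_s\ge1/s-\chi/s^2$, so we may take $w=1-Ls$ up to $s=\chi/(1+L\chi)$ and $w=ms\,e^{\chi/s}$ afterward. The values and derivatives agree at the junction.

The second example includes the ferromagnetic lattice $\varphi^4$ models, which have a double well at each site. By correlation inequalities (16, 17), each entry of their conditional covariance lies between $0$ and $\mathbb E X_iX_j$. One may thus take for $\chi$ the susceptibility $\max_i\sum_j\mathbb EX_iX_j$. For fixed couplings, $m$ is then bounded below independently of the number of sites whenever the susceptibility stays bounded.

The preceding lemmas now give the main inequality.

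**Theorem 1.** *Let $\mu$ be $m$-confining; for instance, let $\nabla^2U\ge m$. Then, for every $k\ge1$ and $f\in H^1(\mu)$,*

$$\operatorname{dist}(f,\mathcal P_k)^2\le\frac1{mk}\int|\nabla f|^2d\mu.\qquad\textbf{[7]}$$

*Equality holds for the Gaussian of covariance $I/m$ and its Hermite polynomials of degree $k$.*

*Proof.* Let $g\perp\mathcal P_k$ be nonzero, bounded, and compactly supported. Such functions are dense in $\mathcal P_k^\perp$, because that space has finite codimension. Put $m'=w'(\infty)$ and $\sigma(s)=\int_0^sdr/w(r)$. Then $\sigma(s)\sim(\log s)/m'$ as $s\to\infty$.

Fix $r>0$. By Lemma 3, for $s>r$,

$$\log a(s)\ge\log a(r)-R(r)\big(\sigma(s)-\sigma(r)\big).$$

By Lemma 4, $\log a(s)\le-k\log s+O(1)$. Letting $s\to\infty$, we conclude that

$$R(r)\ge m'k\qquad\text{for every }r>0.\qquad\textbf{[8]}$$

It follows that $a(s)\le\|g\|^2e^{-m'k\sigma(s)}$, and so

$$\int_0^\infty\frac aw\,ds\le\frac{\|g\|^2}{m'k}.$$

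Letting $s\to\infty$ in Eq. **4** gives $\langle f,g\rangle^2\le\mathcal E(f)\|g\|^2/(mk)$ for $f\in C_c^\infty$. Duality and density prove Eq. **7**. In the Gaussian case, a Hermite polynomial of degree $k$ is orthogonal to $\mathcal P_k$ and is an eigenfunction with eigenvalue $mk$. $\square$

By convexity, $w\le1+m's$. For the same functions $g$, Eq. **8** therefore also gives

$$a(s)\le\Big(\frac{1+mr}{1+ms}\Big)^ka(r),\qquad0\le r\le s.\qquad\textbf{[9]}$$

Theorem 1 shows that every 1-Lipschitz function is within $(mk)^{-1/2}$ of $\mathcal P_k$, which is the Gaussian rate assumed in ref. 9. By the min–max principle, $H$ has at most $\dim\mathcal P_k$ eigenvalues below $mk$, which recovers the Gaussian comparison of ref. 10.

The theorem also applies to sets. Suppose that the $\delta$-neighborhood of $A$ has measure at most $\mu(A)+\Gamma\delta$ for all $\delta>0$. Apply Eq. **7** to $(1-d(x,A)/\delta)_+$ with $\delta=(mk)^{-1/2}$. This gives $\operatorname{dist}(1_A,\mathcal P_k)^2\le4\Gamma/\sqrt{mk}$, an analogue of the Gaussian surface area bound of ref. 18.

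Convexity alone would not suffice. For $U=|x|$ on the line, $H$ has essential spectrum, so Eq. **7** fails for every sequence of constants tending to zero.

**Potentials with Several Wells.** For $L,B\ge0$, let $\mathcal C(m,L,B)$ be the class of probability measures $\mu=e^{-U}dx$ such that

- $\nabla^2U\ge-L$;
- $U=V+W$, where $\nu=e^{-V}dx$ is $m$-confining and $\sup W-\inf W\le B$.

The number and shapes of the wells are otherwise arbitrary. We put $\ell=1+L/m$. The dilation $x\mapsto\sqrt m\,x$ reduces all statements to the case $m=1$.

Comparing $\mu$ with $\nu$, as in the Holley–Stroock argument (19), gives Eq. **7** with an additional factor $e^B$. In particular,

$$\operatorname{Var}_\mu f\le e^B\,\mathcal E(f)/m.\qquad\textbf{[10]}$$

For $k=1$, an exponential loss is unavoidable, since transitions between wells are rare. The loss disappears once the degree is of order $\ell(B+\log2\ell)$.

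**Theorem 2.** *Let $\mu\in\mathcal C(m,L,B)$, and suppose that $k\ge32\,\ell\,(B+\log k)$. Then*

$$\operatorname{dist}(f,\mathcal P_k)^2\le\frac{25}{mk}\,\mathcal E(f)\qquad\text{for all }f\in H^1(\mu).\qquad\textbf{[11]}$$

*Moreover, every $g\in L^2(\mu)$ orthogonal to $\mathcal P_k$ satisfies*

$$\|g_s\|_s^2\le e^{-mks/8}\|g\|^2\qquad\text{for }0\le s\le\frac1{4(m+L)}.\qquad\textbf{[12]}$$

*The condition on $k$ holds whenever $k\ge C\ell(B+\log2\ell)$.*

*Proof.* Let $m=1$. By density, we may take $f\in C_c^\infty$ and $g\perp\mathcal P_k$ nonzero, bounded, and compactly supported.

The function $g\,d\mu/d\nu$ is orthogonal to $\mathcal P_k$ in $L^2(\nu)$, so it obeys Eq. **9** for $\nu$. Let $u_s$ be the Gaussian convolution of the signed measure $g\mu$. The functions $a(s)$ for $\mu$ and for $\nu$ are $\int u_s^2e^{U_s}dy$ and $\int u_s^2e^{V_s}dy$. For some constant $\alpha$ we have $\alpha\nu\le\mu\le\alpha e^B\nu$, and convolution preserves these inequalities. Hence, for $\mu$,

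$$a(s)\le e^B\Big(\frac{1+r}{1+s}\Big)^ka(r)\le e^{B-k(s-r)/2}a(r),\qquad0\le r\le s\le1.\qquad\textbf{[13]}$$

By Lemma 2, we may apply Lemma 3 to $\mu$ with $w=1-Ls$. This weight lies in $[1/2,1]$ for $s\le s_0=1/(2\ell)$. Let $0<r\le s_1=s_0/2$. Monotonicity of the frequency and Eq. **13** give

$$2(s_0-r)R(r)\ge\log\frac{a(r)}{a(s_0)}\ge\frac k2(s_0-r)-B.$$

Thus $R(r)\ge k/4-2\ell B\ge k/8$. Since $w\le1$, this proves Eq. **12**.

Now use Eq. **4** at $s_1$. The integral there is at most $16\|g\|^2/k$. Since $g$ has mean zero, Eqs. **10** and **12** give

$$\langle f_{s_1},g_{s_1}\rangle_{s_1}^2\le\operatorname{Var}_\mu(f)\,a(s_1)\le e^{B-k/(32\ell)}\mathcal E(f)\|g\|^2\le\frac{\mathcal E(f)\|g\|^2}k.$$

Therefore $|\langle f,g\rangle|\le5k^{-1/2}\mathcal E(f)^{1/2}\|g\|$, which is Eq. **11**. The last assertion of the theorem is elementary. $\square$

**The Order of the Threshold.** The product $\ell B$ cannot be improved, even on the line. Take $m=1$, let $L$ exceed a large universal constant, and let $B\ge4\log L$. Choose a smooth function $0\le\omega\le1$ with $\omega''\ge-1$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-4,4]$. Set

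$$h=\sqrt{B/L},\qquad x_0=\frac{\sqrt{BL}}{100},\qquad U(x)=\frac{x^2}2+B\,\omega\Big(\frac{x-x_0}h\Big)+\text{const}.$$

Then $\mu\in\mathcal C(1,L,B)$. On $I=[x_0-5h,x_0+5h]$ we have $x\ge x_0/2$ and $|x^2-x_0^2|/2\le B/10$.

Let $f$ equal $1$ for $|x-x_0|\le4h$, vanish outside $I$, and be linear in between. Comparing the density on the support of $f'$ with the density on $[x_0-h,x_0+h]$ gives

$$\mathcal E(f)\le h^{-2}e^{-4B/5}\|f\|^2\le e^{-B/2}\|f\|^2.$$

For $p\in\mathcal P_k$, Gaussian hypercontractivity (19) gives $\|p\|_{L^4(\gamma)}^2\le3^k\|p\|_{L^2(\gamma)}^2$. Also $\gamma(I)\le e^{-x_0^2/8}$. Hence, for $k\le cBL$,

$$\int_Ip^2\,d\mu\le e^B3^ke^{-x_0^2/16}\|p\|^2\le\tfrac12\|p\|^2.$$

For all these degrees,

$$\operatorname{dist}(f,\mathcal P_k)^2\ge\tfrac12\|f\|^2\ge\tfrac12e^{B/2}\mathcal E(f).$$

In this range of parameters, the best constant over the class is therefore exponentially large up to degree $cBL$, and is at most $25/k$ beyond degree $CBL$.

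## Diffusion Maps from Samples

Let $\mu\in\mathcal C(m,L,B)$. By Theorem 2, $H^1(\mu)$ embeds compactly in $L^2(\mu)$. Thus $H$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and an orthonormal basis of eigenfunctions $\phi_j$. The diffusion map at time $t$ has coordinates $e^{-\lambda_jt}\phi_j(x)$.

We estimate the eigenpairs by the empirical Galerkin method, a known procedure (4–6). Earlier guarantees depend on how well a chosen dictionary or reproducing kernel space represents the unknown eigenfunctions. Here that approximation error is bounded independently of the dimension.

> **Polynomial Approximation of the Diffusion Map.**
>
> 1. Given points $X_1,\dots,X_N$ and a degree $k$, form on $\mathcal P_k$
> $$\hat G(p,q)=\frac1N\sum_ip(X_i)q(X_i),\qquad\hat{\mathcal E}(p,q)=\frac1N\sum_i\nabla p(X_i)\cdot\nabla q(X_i).$$
> 2. Solve $\hat{\mathcal E}(\hat\phi_j,\cdot)=\hat\lambda_j\hat G(\hat\phi_j,\cdot)$, with $\hat\lambda_0\le\dots\le\hat\lambda_{D-1}$ and $D=\dim\mathcal P_k$.
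>
> The estimated coordinates are $e^{-\hat\lambda_jt}\hat\phi_j$.

The procedure uses neither $U$ nor its decomposition. It costs a number of arithmetic operations polynomial in $n$, $N$, and $D$, followed by one symmetric eigenproblem of size $D$.

**Theorem 3.** *Let $\mu\in\mathcal C(m,L,B)$, $\Lambda>0$, and $0<\varepsilon,\eta<1$. Let the $X_i$ be independent samples of $\mu$, or the positions at times $i/m$ of one stationary Langevin trajectory. Suppose that*

$$k\ge C\Big[\ell(B+\log2\ell)+\frac{\ell+\Lambda/m}{\varepsilon}\log\frac2\varepsilon\Big],\qquad N\ge\frac{n^{2k}e^{C\ell k}}\eta.$$

*Then, with probability at least $1-\eta$, the form $\hat G$ is positive definite and the following hold.*

(*i*) *For all $j<D$, $\hat\lambda_j\ge(1-\varepsilon)\lambda_j$.*

(*ii*) *If $\lambda_j\le\Lambda$, then $j<D$ and $\hat\lambda_j\le(1+\varepsilon)\lambda_j$.*

(*iii*) *If $0<\lambda_j\le\Lambda$ and $0<\theta\le1$, then*

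$$\sum_{i:\ |\lambda_i-\hat\lambda_j|>\theta\hat\lambda_j}\langle\hat\phi_j,\phi_i\rangle^2\le\frac{3\varepsilon}{\theta^2}\|\hat\phi_j\|^2.$$

The required degree does not depend on $n$. Since the eigenvalue errors are relative, the theorem resolves the exponentially small rates of transition between wells. Statement (*iii*) identifies an eigenfunction, up to a scalar, when its eigenvalue is isolated by a relative gap. Otherwise it places $\hat\phi_j$ near the span of the corresponding cluster.

A cost exponential in $\ell B$ is necessary for every method. In the example above, $\lambda_1\le2e^{-B/2}$, while the total variation distance from $\mu$ to $\gamma$ is at most $\mu(I)\le e^{-cBL}$. Since $\lambda_1=1$ for $\gamma$, estimating $\lambda_1$ within a factor 2 with probability $2/3$ requires at least $e^{cBL}/3$ independent samples.

The proof of the theorem needs approximation in the energy norm and control of the empirical forms. From now on $m=1$.

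**Approximation of Bandlimited Functions.** Let $V_\Lambda$ be the span of the $\phi_j$ with $\lambda_j\le\Lambda$. Write $[f,g]=\mathcal E(f,g)+\Lambda\langle f,g\rangle$ and $[f]^2=[f,f]$.

**Lemma 5.** *Let $0<\delta<1$ and*

$$k\ge C\big(\ell(B+\log2\ell)+(\ell+\Lambda)\delta^{-1}\log(2/\delta)\big).$$

*For each $f\in V_\Lambda$ there is $p\in\mathcal P_k$ with $[f-p]^2\le\delta\,\mathcal E(f)$.*

*Proof.* Put $s=\delta/(24(\ell+\Lambda))$ and $Kf=T_sf_s$. This Markov operator is self-adjoint on $L^2(\mu)$, and $0\le K\le1$. By Eq. **3** and density, it maps $H^1(\mu)$ to itself, with

$$\mathcal E(Kf)\le(1+6Ls)\,\mathcal E(f),\qquad\|f-Kf\|^2\le\langle f,(1-K)f\rangle\le2s\,\mathcal E(f).$$

Let $f\in V_\Lambda$. Cauchy–Schwarz for the form of $1-K$ gives

$$\langle Hf,(1-K)f\rangle\le2s\,\mathcal E(Hf)^{1/2}\mathcal E(f)^{1/2}\le2s\Lambda\,\mathcal E(f).$$

Since $\mathcal E(f-Kf)=\mathcal E(Kf)-\mathcal E(f)+2\langle Hf,(1-K)f\rangle$, we obtain

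$$[f-Kf]^2\le6(L+\Lambda)s\,\mathcal E(f)\le\tfrac\delta4\,\mathcal E(f).\qquad\textbf{[14]}$$

Let $p$ be the projection of $Kf$ on $\mathcal P_k$ for $[\cdot,\cdot]$, and let $v=Kf-p$. We claim that $[v]^2\le\frac\delta4\mathcal E(f)$ for every $f\in H^1(\mu)$. With Eq. **14**, this proves the lemma. By density, assume $f\in C_c^\infty$.

Put $r=s/2$ and

$$g(y)=\mathbb E\Big[\nabla v(X)\cdot\frac{Y_r-X}r+\Lambda v(X)\ \Big|\ Y_r=y\Big].$$

Since $Y_r-X$ is a Gaussian vector independent of $X$, and $\Lambda r\le1$,

$$\|g\|_r^2\le\mathcal E(v)/r+\Lambda^2\|v\|^2\le[v]^2/r.$$

Gaussian integration by parts gives $\langle g,h\rangle_r=[v,T_rh]$ for $h$ bounded or polynomial. In particular, $g\perp\mathcal P_k$ in $L^2(\mu_r)$. It follows that $\tilde g(y)=\mathbb E[g(Y_r)\mid Y_s=y]$ is orthogonal to $\mathcal P_k$ in $L^2(\mu_s)$. Taking $h=T_rf_s$, we find

$$[v]^2=[v,Kf]=\langle\tilde g,f_s\rangle_s.\qquad\textbf{[15]}$$

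Both $\mu_r$ and $\mu_s$ belong to $\mathcal C(1/2,2L,B)$. Indeed, Lemma 2 gives the Hessian bound, and convolution preserves the comparison with $\nu$. For $u\le1$, the measure $\nu_u$ satisfies Eq. **6** with the weight $w(u+\cdot)/w(u)$, whose limiting slope is at least $1/(1+u)\ge1/2$.

Apply Eq. **12** to $\mu_r$, and Eqs. **11** and **3** to $\mu_s$ and $f_s$. This gives

$$\|\tilde g\|_s^2\le\frac2s\,e^{-ks/32}[v]^2,\qquad
\operatorname{dist}_{L^2(\mu_s)}(f_s,\mathcal P_k)^2\le\frac{200}k\,\mathcal E(f).$$

By Eq. **15**, $[v]^2\le400(ks)^{-1}e^{-ks/32}\mathcal E(f)$. Our choice of $k$ makes this at most $\frac\delta4\mathcal E(f)$. $\square$

**Control of the Empirical Forms.** We use two published facts. Under any log-concave probability measure, $\int p^4\le C^k(\int p^2)^2$ for $p\in\mathcal P_k$ (20). Under a probability measure whose potential has Hessian at least $\kappa>0$, every $A$-Lipschitz function $\psi$ satisfies $\int e^{\psi-\int\psi}\le e^{A^2/2\kappa}$ (19).

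**Lemma 6.** *For $\mu\in\mathcal C(1,L,B)$ and $p\in\mathcal P_k$, we have $\int p^4d\mu\le M\|p\|^4$, where $M=e^{3B+C\ell k}$.*

*Proof.* Let $p\ne0$ and $s=1/(2\ell)$. The conditional laws $\pi_y$ have potentials with Hessian at least $1/(2s)$. Put $\psi(y)=\log\int p^2d\pi_y$. The first fact gives

$$\int p^4d\mu\le C^k\int e^{2\psi}d\mu_s,\qquad\text{while}\qquad\|p\|^2=\int e^\psi d\mu_s.$$

The vector $s\nabla\psi(y)$ is the difference between the means of $e^{-\psi(y)}p^2\pi_y$ and $\pi_y$. By Jensen's inequality and the first fact, the relative entropy of the former measure with respect to the latter is at most $Ck$. The entropy inequality and the second fact, applied to linear functions, bound the difference of the means by $C\sqrt{ks}$. Hence $\psi$ is $A$-Lipschitz with $A^2\le C\ell k$.

We obtain concentration for $\nu_s$ as in ref. 14. For $S>s$, the flow $dy/du=\frac12\nabla V_u(y)$ carries $\nu_s$ to $\nu_S$. It is globally defined, since $w'/w\le\nabla^2V_u\le1/u$. By the lower bound, its inverse has squared Lipschitz constant at most $w(s)/w(S)$.

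Choose $S$ with $w'(S)\ge w'(\infty)/2$. The second fact for $\nu_S$ then transfers to $\nu_s$, with $1/\kappa$ replaced by $w(s)/w'(S)\le3$. With Jensen's inequality, this yields

$$\int e^{2\psi}d\nu_s\le e^{6A^2}\Big(\int e^\psi d\nu_s\Big)^2.$$

Since $e^{-B}\nu_s\le\mu_s\le e^B\nu_s$, the lemma follows. $\square$

Applying the lemma to each partial derivative, and using Minkowski's inequality, gives $\int|\nabla p|^4d\mu\le M\mathcal E(p)^2$.

By Eq. **10**, $\lambda_1\ge e^{-B}$. In either sampling model, the empirical mean of a function $h$ therefore has variance at most

$$\frac1N\cdot\frac{1+e^{-\lambda_1}}{1-e^{-\lambda_1}}\|h\|^2\le\frac{3e^B}N\|h\|^2.$$

Write $\hat G$ in an orthonormal basis of $\mathcal P_k$, and $\hat{\mathcal E}$ in an $\mathcal E$-orthonormal basis of $\mathcal P_k$ modulo constants. Each matrix has expected squared Hilbert–Schmidt distance at most $3e^BD^2M/N$ from the identity. Outside an event of probability at most $6e^BD^2M/(N\delta^2)$, we thus have, for all $p,q\in\mathcal P_k$,

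$$|\hat G(p,q)-\langle p,q\rangle|\le\delta\|p\|\|q\|,\qquad
|\hat{\mathcal E}(p,q)-\mathcal E(p,q)|\le\delta\,\mathcal E(p)^{1/2}\mathcal E(q)^{1/2}.\qquad\textbf{[16]}$$

**Proof of Theorem 3.** Take $\delta=\varepsilon/243$. Since $k\ge B$ and $k\ge1/\varepsilon$, the assumption on $N$ ensures Eq. **16** with probability at least $1-\eta$. We work on this event, and use Lemma 5 with $6\Lambda$ in place of $\Lambda$.

*Eigenvalues.* The following argument is standard for Ritz values (21). Let $\lambda_j^{(k)}$ be the eigenvalues of $\mathcal E$ on $\mathcal P_k\subset L^2(\mu)$. The min–max principle gives $\lambda_j^{(k)}\ge\lambda_j$, and both vanish for $j=0$.

Suppose that $0<\lambda_j\le\Lambda$, and let $\Pi$ be the spectral projection on the span of $\phi_1,\dots,\phi_j$. For $f\neq0$ in this span, let $p$ be its $\mathcal E$-orthogonal projection on the mean-zero elements of $\mathcal P_k$. By Lemma 5, $\mathcal E(p)\ge(1-\delta)\mathcal E(f)$, so $f\mapsto p$ is injective. Furthermore,

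$$\lambda_j\|p\|^2\ge\mathcal E(\Pi p)\ge\frac{\mathcal E(p,f)^2}{\mathcal E(f)}=\frac{\mathcal E(p)^2}{\mathcal E(f)}\ge(1-\delta)\mathcal E(p).$$

These polynomials and the constants span a space of dimension $j+1$. Hence $j<D$ and $\lambda_j^{(k)}\le\lambda_j/(1-\delta)$. By Eq. **16**, $\hat\lambda_j$ and $\lambda_j^{(k)}$ agree within a factor $(1+\delta)/(1-\delta)$. This proves (*i*) and (*ii*).

*Eigenfunctions.* Let $\tau=\hat\lambda_j\in(0,2\Lambda]$, and put

$$|f|_\tau^2=\mathcal E(f)+\tau\|f\|^2,\qquad b(f,g)=\mathcal E(f,g)-\tau\langle f,g\rangle.$$

Then $|b(f,g)|\le|f|_\tau|g|_\tau$. Let $\psi$ be a multiple of $\hat\phi_j$ with $|\psi|_\tau=1$. Eq. **16** gives $1\le3\tau\|\psi\|^2$ and

$$|b(\psi,q)|\le\delta|q|_\tau\qquad(q\in\mathcal P_k).\qquad\textbf{[17]}$$

By Lemma 5, each $f\in V_{6\Lambda}$ is within $\sqrt\delta\,|f|_\tau$ of $\mathcal P_k$ in the norm $|\cdot|_\tau$. So $|b(\psi,f)|\le3\sqrt\delta\,|f|_\tau$ for these $f$.

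Split $\psi=\psi'+\psi''$, where $\psi'$ is the spectral projection of $\psi$ on $V_{6\Lambda}$. Both $b$ and $|\cdot|_\tau$ are diagonal in the eigenbasis. Therefore

$$|b(\psi',f)|\le3\sqrt\delta\,|f|_\tau\qquad\text{for all }f\in H^1(\mu).\qquad\textbf{[18]}$$

Choose $q\in\mathcal P_k$ so that $e=\psi'-q$ satisfies $|e|_\tau\le\sqrt\delta$. Then $\psi''+e=\psi-q\in\mathcal P_k$. The spectrum of $\psi''$ lies above $3\tau$. With $z=|\psi''|_\tau$, Eqs. **17** and **18** give

$$\tfrac12z^2\le b(\psi'',\psi'')=b(\psi,\psi''+e)-b(\psi',e)-b(\psi'',e)\le\delta(z+\sqrt\delta)+3\delta+\sqrt\delta\,z.$$

Thus $z\le6\sqrt\delta$, and $|b(\psi,f)|\le9\sqrt\delta\,|f|_\tau$ for all $f\in H^1(\mu)$. In the eigenbasis, this says

$$\sum_i\frac{(\lambda_i-\tau)^2}{\lambda_i+\tau}\langle\psi,\phi_i\rangle^2\le81\delta\le\varepsilon\tau\|\psi\|^2.$$

When $|\lambda_i-\tau|>\theta\tau$, the coefficient on the left is at least $\theta^2\tau/3$. This proves (*iii*). $\square$

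## Summary

A frequency function for Gaussian smoothing shows that polynomials approximate at least as well under any uniformly convex potential as the sharp Gaussian bound predicts. The same rate holds for confining potentials and, above a threshold degree, for their semiconvex perturbations of bounded oscillation. For these systems the question of ref. 1 has a positive answer with polynomial cost in the dimension. The exponent we obtain is large, and we have not determined its best dependence on the accuracy. The cost is polynomial only when $B$, $L/m$, $\Lambda/m$, and $1/\varepsilon$ stay bounded as $n$ grows, and its exponential dependence on the barrier cannot be removed.

1. Coifman, R. R., Lafon, S., Lee, A. B., Maggioni, M., Nadler, B., Warner, F. & Zucker, S. W. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 7426–7431.
2. Nadler, B., Lafon, S., Coifman, R. R. & Kevrekidis, I. G. (2006) *Appl. Comput. Harmon. Anal.* **21,** 113–127.
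3. Dunson, D. B., Wu, H.-T. & Wu, N. (2021) *Appl. Comput. Harmon. Anal.* **55,** 282–336.
4. Klus, S., Nüske, F., Peitz, S., Niemann, J.-H., Clementi, C. & Schütte, C. (2020) *Physica D* **406,** 132416.
5. Pillaud-Vivien, L. & Bach, F. (2023) Kernelized Diffusion Maps, *Proceedings of the Conference on Learning Theory*.
6. Cabannes, V. & Bach, F. (2024) The Galerkin Method Beats Graph-Based Approaches for Spectral Algorithms, *Proceedings of the International Conference on Artificial Intelligence and Statistics*.
7. Brascamp, H. J. & Lieb, E. H. (1976) *J. Funct. Anal.* **22,** 366–389.
8. Cordero-Erausquelin, D., Fradelizi, M. & Maurey, B. (2004) *J. Funct. Anal.* **214,** 410–427.
9. Bizeul, P. & Klartag, B. (2025) *Entropy and Learning of Lipschitz Functions under Log-Concave Measures*, preprint.
10. Milman, E. (2018) *J. Spectr. Theory* **8,** 669–714.
11. Li, J. & Liu, A. (2021) *Clustering Mixtures with Almost Optimal Separation in Polynomial Time*, arXiv:2112.00706.
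12. Klartag, B. & Putterman, E. (2023) Spectral Monotonicity under Gaussian Convolution, *Ann. Fac. Sci. Toulouse Math.* **32,** 939–967.
13. Poon, C.-C. (1996) *Commun. Partial Differ. Equations* **21,** 521–539.
14. Kim, Y.-H. & Milman, E. (2012) *Math. Ann.* **354,** 827–862.
15. Bauerschmidt, R., Bodineau, T. & Dagallier, B. (2024) *Probab. Surv.* **21,** 200–290.
16. Bauerschmidt, R. & Dagallier, B. (2024) Log-Sobolev Inequality for the $\varphi^4_2$ and $\varphi^4_3$ Measures, *Commun. Pure Appl. Math.* **77,** 2579–2612.
17. Ding, J., Song, J. & Sun, R. (2023) *Probab. Theory Relat. Fields* **186,** 477–492.
18. Klivans, A. R., O'Donnell, R. & Servedio, R. A. (2008) *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, pp. 541–550.
19. Bakry, D., Gentil, I. & Ledoux, M. (2014) *Analysis and Geometry of Markov Diffusion Operators* (Springer, Cham).
20. Carbery, A. & Wright, J. (2001) *Math. Res. Lett.* **8,** 233–248.
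21. Knyazev, A. V. & Osborn, J. E. (2006) *SIAM J. Numer. Anal.* **43,** 2647–2667.
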